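# The Value of On-Policy Feedback in Distillation: A Threshold at the Hellinger Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised fine-tuning is usually paired with forward Kullback–Leibler (KL) divergence and on-policy distillation with reverse KL, so comparing them changes both the data and the objective. We fix the objective and determine what the data source is worth. A student uses $T$ rollouts and a class of $N$ policies to learn the policy that minimizes its average $f$-divergence from $k$ teachers. Write $\varepsilon=(\log N)/T$. For every smooth divergence with $f'(\infty)<\infty$, we determine the minimax squared Hellinger risk of both protocols, up to constants that do not depend on the horizon or the vocabulary. The on-policy rate is always $\varepsilon$. The off-policy rate is larger by an explicit factor, which is bounded exactly when the objective is no more mode-seeking than Hellinger distance. For $\alpha$-divergences, the off-policy rate is $\varepsilon^{\min\{1,2\alpha\}}$. When $f'(\infty)=\infty$, both protocols can require exponentially many rollouts in the horizon. For reverse KL with teacher overlap $\zeta$, the rates are $\varepsilon/\zeta$ on-policy and $\varepsilon^{1/k}/\zeta$ off-policy, up to logarithmic factors.

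## 1 Introduction

A language model can be distilled from responses written by its teachers, as in supervised fine-tuning (SFT). It can also be distilled from teacher feedback on its own responses, as in on-policy distillation (OPD) (Agarwal et al., 2024; Gu et al., 2024). OPD requires fresh generation throughout training, so it matters when its feedback is actually more informative. For one teacher and Hellinger loss, the two protocols attain the same minimax rate (Foster et al., 2024; Rohatgi et al., 2025; Liu et al., 2026).

OPD is also used to merge several teachers (Ma et al., 2026), and there the divergence determines the policy to be learned. Di et al. (2026) model this setting and give an off-policy algorithm for the forward-KL aggregate and an on-policy algorithm for the reverse-KL aggregate. Each target is studied under one protocol. Their results therefore leave open whether either pairing is necessary, and what happens for the objectives in between.

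We ask: *For a given aggregation objective, how much does on-policy feedback reduce the error that is unavoidable with off-policy data?*

We answer this question in the model of Di et al. (2026), assuming that positive teacher weights are at least $1/k$. The answer depends on the reward function $\psi(s)=f'(\infty)-f'(1/s)$ of the divergence. Our contributions are as follows.

- **The off-policy rate.** For every smooth $f$ with $f'(\infty)<\infty$, the minimax risk has order $\varepsilon\,G_f(\varepsilon)$, where
$$G_f(\varepsilon):=\max_{\varepsilon\le s\le1}\frac{\psi(s)^2}{s\,\psi(1)^2}.\tag{1}$$
- **The on-policy rate.** For the same divergences, a student that rolls out its own policy has cumulative squared Hellinger error $O(\log N)$. No coverage, eluder-dimension or bounded-logit condition is needed. On-policy feedback is thus worth exactly the factor $G_f(\varepsilon)$, which is bounded if and only if $\psi(s)=O(\sqrt s)$ as $s\to0$. Both upper bounds allow a misspecified class.
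- **Reverse KL.** When $f'(\infty)=\infty$, no protocol has sample complexity polynomial in $\log N$ and the horizon. For reverse KL, we determine both rates in terms of the overlap $\zeta$ of the teachers. Up to logarithmic factors, error $\delta$ takes $(\log N)/(\zeta\delta)$ rollouts on-policy and $(\log N)/(\zeta\delta)^k$ off-policy.

| Objective | $\psi(s)$ near $0$ | Off-policy | On-policy |
|---|---|---|---|
| Forward KL, Jensen–Shannon, skew reverse KL | $O(s)$ | $\Theta(\varepsilon)$ | $\Theta(\varepsilon)$ |
| $\alpha$-divergence, $\alpha\ge1/2$ (Hellinger is $\alpha=1/2$) | $s^\alpha/\alpha$ | $\Theta(\varepsilon)$ | $\Theta(\varepsilon)$ |
| $\alpha$-divergence, $0<\alpha<1/2$ | $s^\alpha/\alpha$ | $\Theta(\varepsilon^{2\alpha})$ | $\Theta(\varepsilon)$ |
| Reverse KL, overlap at least $\zeta$, $N\ge2/\zeta$ | – | $\widetilde\Theta(\varepsilon^{1/k}/\zeta)$ | $\widetilde\Theta(\varepsilon/\zeta)$ |
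| Any $f$ with $f'(\infty)=\infty$, $N\ge8T$ | – | $\Theta(1)$ | $\Theta(1)$ |

*Table 1. Minimax squared Hellinger risk with full teacher logits, for fixed $f$ and $k$. Rates are capped at 1.*

**Notation.** For distributions on responses, let $d^2(\pi,\pi')=\sum_y(\sqrt{\pi(y)}-\sqrt{\pi'(y)})^2$ and $\langle\pi,g\rangle=\sum_y\pi(y)g(y)$. For policies, $d^2$ is averaged over contexts. We suppress the context when it is fixed. We write $u\preceq v$ if $u$ is a prefix of $v$, and $v^-$ for $v$ without its last token. The probability that a response from $\pi$ starts with $v$ is $\pi(v)$, and the probability that it starts with an element of a set $F$ is $\pi(F)$. Positive constants $c,C$ depend only on $f$ and $k$, and $\lesssim$ hides universal constants.

## 2 Related Work

**Distillation objectives.** Common objectives include both directions of KL, Jensen–Shannon divergence (Agarwal et al., 2024) and skew KL (Ko et al., 2024). Amari (2007) showed that $\alpha$-divergences aggregate distributions into power means, and Chan et al. (2026) sample from such ensembles of language models. Strauss et al. (2026) analyze how the divergence affects gradient-based OPD. In controlled experiments, Piskorz et al. (2026) find that forward KL is insensitive to the rollout source while reverse KL favors student rollouts. Our results point in the same direction, although those experiments use one teacher and token-level losses.

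**Off- versus on-policy feedback.** Di et al. (2026) introduced our model. Their tabular regret bounds are exponential in the horizon. Their reverse-KL bound with function approximation depends on the horizon, a bound on token log-ratios and an eluder dimension. They measure error in KL, which is stronger than Hellinger distance, and prove no lower bounds on regret.

The closest statistical results are those of Liu et al. (2026) for a single teacher. They show that both protocols attain the same reverse-KL guarantees under full feedback, and they give a horizon-free on-policy Hellinger bound. Their learner observes the probabilities of the target. Ours observes one random teacher per round, and the target is a nonlinear function of all teachers. Other known advantages of interaction come from corrupted experts (Sriraman et al., 2026) or from limits on what the student can represent (Viano et al., 2026; Zhang et al., 2026). Our separations hold with exact logits and a realizable target.

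**Relevant learning theory.** Our estimator is a tournament of pairwise tests, in the tradition of Birgé (2006) and the $\rho$-estimators of Baraud et al. (2017). It handles heavy tails with the influence-function method of Catoni (2012). Our on-policy update extends Soft-Bayes (Orseau et al., 2017), a form of Prod (Cesa-Bianchi et al., 2007). Choosing an exploration distribution as an equilibrium is in the spirit of Dudík et al. (2011). The lower bounds use Assouad's method (Assouad, 1983).

## 3 Preliminaries

Let $\mathcal X$ be a finite context space, $\mathcal A$ a vocabulary of size $A$, and $\mathcal Y=\mathcal A^H$ the response space. Each of finitely many teachers has a context distribution $\rho_i$ and an autoregressive policy $p_i$. In round $t$, a hidden index $i_t$ is drawn uniformly and a context $x_t\sim\rho_{i_t}$ is revealed. Let $\bar\rho$ be the marginal law of $x_t$, and let $w_i(x)=\rho_i(x)/\sum_j\rho_j(x)$. Each round has one rollout.

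- **Off-policy distillation.** The response $y_t$ is drawn from $p_{i_t}(\cdot\mid x_t)$.
- **On-policy distillation.** The response is drawn from a policy $q_t(\cdot\mid x_t)$ that the learner chooses from past observations.

With *full logits*, the learner sees the next-token distribution of teacher $i_t$ at each prefix of $y_t$. With *sampled-token feedback*, it sees only the probabilities of the tokens of $y_t$.

**Assumption 3.1.** For a known integer $k\ge2$, every weight $w_i(x)$ is either $0$ or at least $1/k$.

This holds, for example, when at most $k$ teachers share a context distribution. Teachers with $w_i(x)>0$ are *active* at $x$, and $M(y)$ denotes the largest $p_i(y)$ among them. Note that $1\le\sum_yM(y)\le k$.

Let $D_f(\pi\|p)=\sum_yp(y)f(\pi(y)/p(y))$, where $0f(t/0)=tf'(\infty)$. The target is
$$\pi^*(\cdot\mid x)=\arg\min_{\pi\in\Delta(\mathcal Y)}\sum_iw_i(x)\,D_f\big(\pi\,\|\,p_i(\cdot\mid x)\big).\tag{2}$$

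**Definition 3.2.** A divergence is *smooth* if $f\in C^2(0,\infty)$, $f(1)=0$, $f''>0$, $f'(0+)=-\infty$ and $\sup_{t\ge1}tf''(t)<\infty$. A smooth divergence is *tolerant* if $f'(\infty)<\infty$, and *vetoing* otherwise.

Under a vetoing divergence, any active teacher can exclude a response by giving it probability zero. Reverse KL, $f(t)=t\log t$, is the main example. For tolerant $f$, define
$$\psi(s)=f'(\infty)-f'(1/s),\qquad\psi(0)=0.$$
This is an increasing bijection of $[0,\infty)$, and $\psi(p(y)/\pi(y))$ is the reward in the policy gradient of $-D_f(\pi\|p)$.

Forward KL has $\psi(s)=s$, and Jensen–Shannon has $\psi(s)=\frac12\log(1+s)$. Skew reverse KL, $\mathrm{KL}(\pi\|\beta\pi+(1-\beta)p)$ with $0<\beta<1$, has $\psi(s)=O(s^2)$. The $\alpha$-divergence $f(t)=(1-t^{1-\alpha})/(\alpha(1-\alpha))$ has $\psi(s)=s^\alpha/\alpha$. It tends to reverse KL as $\alpha\to0$ and to forward KL as $\alpha\to1$.

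**Risk.** The learner knows a class $\Pi$ of at most $N$ policies, which need not contain any teacher. Throughout, $N,T\ge2$ and $\varepsilon=(\log N)/T\le1$. Let $\pi^\circ\in\Pi$ attain $\mathrm{opt}=\min_{\pi\in\Pi}d^2(\pi,\pi^*)$. With full logits, define
$$\mathfrak R_f=\sup_{\mathcal X,\mathcal A,H,\Pi}\ \inf_{\text{learner}}\ \sup_{\text{teachers}}\ \mathbb E\,d^2(\hat\pi,\pi^*).$$
The last supremum is over teachers that satisfy Assumption 3.1 and have a unique target lying in $\Pi$. The output $\hat\pi$ may be any policy. Superscripts indicate the protocol.

**Remark 3.3.** If $f(0+)$ and $f'(\infty)$ are finite, then $[f(t)-f'(1)(t-1)]/(\sqrt t-1)^2$ extends to a positive continuous function on $[0,\infty]$. Hence $D_f$ and $d^2$ agree up to constants. For Jensen–Shannon and for $\alpha\in(0,1)$, our rates therefore also hold for the loss $D_f(\hat\pi\|\pi^*)$ in the regret definition of Di et al. (2026). Our lower bounds also hold for both KL losses, which dominate $d^2$.

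## 4 Off-policy Distillation & Tolerant Divergences

Fix a tolerant $f$. The target usually has no closed form, so we begin with the two properties that our algorithms use. Let $s_-=\psi^{-1}(\psi(1)/k)\le1$ and $s_+=\psi^{-1}(k\psi(k))\ge1$.

**Proposition 4.1.** At each context, (2) has a unique solution, and it satisfies
$$s_-\pi^*(y)\le M(y)\le s_+\pi^*(y)\qquad\text{for all }y.\tag{3}$$
Moreover, there is a $\lambda\ge\psi(1)/k$ such that $\sum_iw_i\psi(p_i(y)/\pi^*(y))=\lambda$ whenever $\pi^*(y)>0$.

Define the clipped reward and its average over teachers by
$$r(s)=\frac{\psi(\min\{s,2s_+\})}{\psi(2s_+)},\qquad\Phi^q(y)=\sum_iw_i\,r\Big(\frac{p_i(y)}{q(y)}\Big).\tag{4}$$
Inside a reward, $0/0=0$ and $p/0=\infty$ for $p>0$. The next lemma says that the average reward points from any distribution toward the target.

**Lemma 4.2.** There are $\mu,\Lambda>0$, depending only on $f$ and $k$, such that at every context and for all distributions $q,\pi$,
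$$\langle\pi-q,\Phi^q\rangle\ge\mu\,d^2(q,\pi^*)-\Lambda\,d^2(\pi,\pi^*).$$

Both statements are proved in Appendix A.

### 4.1 Algorithm Design

To compare candidates $\pi$ and $\pi'$, we evaluate the reward at their midpoint $\bar\pi=(\pi+\pi')/2$ and estimate which of them it favors. Suppose that round $t$ has teacher $p$ and a response $y$ drawn from $q$. Define
$$X_t(\pi,\pi')=\frac{\pi'(y)-\pi(y)}{2q(y)}\;r\Big(\frac{p(y)}{\bar\pi(y)}\Big)\;\mathbf 1\{\bar\pi(y)\le\kappa q(y)\}.\tag{5}$$
For off-policy data, $q=p$. The cap $\kappa$ trades bias against variance.

> **Algorithm 1 (Midpoint Tournament).**
> 1. **Input:** class $\Pi$, reward $r$, cap $\kappa$, scale $\eta$, and $T$ rounds of data.
> 2. Compute $Q(\pi,\pi')=\sum_t\mathrm{clip}\big(\eta X_t(\pi,\pi')\big)$, where clip is the projection onto $[-1,1]$.
> 3. **Output** $\hat\pi\in\arg\min_{\pi\in\Pi}\max_{\pi'\in\Pi}Q(\pi,\pi')$.

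### 4.2 Theoretical Guarantees

**Theorem 4.3.** Let $f$ be tolerant.

(a) On off-policy data, Algorithm 1 with reward (4), $\kappa=1/\varepsilon$ and $\eta=\mu/(128G_f(\varepsilon))$ satisfies
$$\mathbb E\,d^2(\hat\pi,\pi^*)\le C\big(\mathrm{opt}+\varepsilon\,G_f(\varepsilon)\big).$$
It needs only sampled-token feedback.

(b) We have $\mathfrak R_f^{\rm off}\ge c\,\varepsilon\,G_f(\varepsilon)$. This already holds with two teachers, $A=H=2$, and the teacher index revealed.

The form of $G_f$ has a simple explanation. Suppose that one teacher favors a response that another teacher generates with probability $s$. The second teacher's opinion moves the target by about $\psi(s)$, but it takes $1/s$ of that teacher's rollouts to observe this opinion. The ratio of squared influence to frequency is $\psi(s)^2/s$. The proofs are in Appendices B and E.

## 5 On-policy Distillation & Tolerant Divergences

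An on-policy student can ask a teacher about responses that the teacher rarely generates. Its difficulty is that it may never generate important responses itself. We address this by locating the prefixes at which the student first falls far below a teacher.

### 5.1 Algorithm Design

For distributions $p,q$ and $\tau\ge1$, the *frontier* $F_\tau(p,q)$ is the set of minimal prefixes $v$ with $p(v)>\tau q(v)$. The student may almost never generate such a $v$. However, it reaches the parent $v^-$ with probability at least $p(v^-)/\tau$, and the logits there reveal $p(v)$.

We estimate sums over a frontier using weights $\xi_v$, with a variance factor $\Gamma$.

- With full logits and $y\sim q$, set $\xi_v=\mathbf 1\{v^-\preceq y\}/q(v^-)$ and $\Gamma=1$.
- With sampled-token feedback, follow each ordinary round by a *probe round*. Choose $h$ uniformly from $\{1,\dots,H\}$, draw $h-1$ tokens from $q$, append a uniform token, and finish arbitrarily. Set $\xi_v=AH/q(v^-)$ for the length-$h$ prefix $v$, and $\xi_v=0$ for all other prefixes. Set $\Gamma=AH$. Frontier terms then use the context and teacher of the probe round, so $T$ iterations take $2T$ rounds.

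In both cases, $\xi_v>0$ implies that the learner has seen the teacher's probability of $v$ and of all its prefixes.

**Lemma 5.1.** Let $F=F_\tau(p,q)$, let $0\le c_v\le p(v)/\tau$, and put $S=\sum_{v\in F}c_v\xi_v$. Then $\mathbb ES=\sum_{v\in F}c_v$ and $\mathbb ES^2\le2\Gamma\,\mathbb ES$.

The student is a mixture over $\Pi$. It takes a partial Bayesian step toward its own response, with a step size proportional to the reward. It takes a second step toward the frontier prefixes that it has seen.

> **Algorithm 2 (Frontier Soft-Bayes).**
> 1. Set $K=8s_+$, $R=4K/s_-$ and $\eta=\Gamma^{-1}\min\{\mu/(32R),\,s_-/(128kK)\}$. Let $\nu_1$ be uniform on $\Pi$.
> 2. For $t=1,\dots,T$:
>    - Roll out $y\sim q=q_t=\sum_\pi\nu_t(\pi)\pi$ and receive feedback from the teacher $p$.
>    - For $v\in F=F_K(p,q)$, set $c_v=p(v)/K$. Put $S=\sum_{v\in F}c_v\xi_v$ and $\theta_v=c_v\xi_v/(2\Gamma+S)$.
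>    - Update $\nu_{t+1}(\pi)=\nu_t(\pi)(1+U_t(\pi))$, with $U_t$ given by (6).
> 3. **Output** $\hat\pi=\frac1T\sum_tq_t$.

Here
$$U_t(\pi)=\eta\,r\Big(\frac{p(y)}{q(y)}\Big)\Big(\frac{\pi(y)}{q(y)}-1\Big)+\frac14\sum_{v\in F}\theta_v\Big(\frac{\pi(v)}{q(v)}-1\Big),\tag{6}$$
and a term with $q(v)=0$ is taken to be zero. Since $U_t\ge-1/2$ and $\sum_\pi\nu_t(\pi)U_t(\pi)=0$, each $\nu_t$ is a positive probability vector.

### 5.2 Theoretical Guarantees

**Theorem 5.2.** Let $f$ be tolerant.

(a) The policies rolled out by Algorithm 2 satisfy
$$\mathbb E\sum_{t=1}^Td^2(q_t,\pi^*)\le C\big(T\cdot\mathrm{opt}+\Gamma\log N\big).$$
Consequently, $\mathbb E\,d^2(\hat\pi,\pi^*)\le C(\mathrm{opt}+\Gamma\varepsilon)$.

(b) We have $\mathfrak R_f^{\rm on}\ge c\,\varepsilon$.

The proofs are in Appendices C and E. With full logits and a realizable target, the cumulative bound does not grow with $T$, $H$ or $A$. Because misspecification is allowed, both algorithms also apply to an infinite class through a finite Hellinger cover.

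**Corollary 5.3 (The value of on-policy feedback).** For every tolerant $f$,
$$c\,G_f(\varepsilon)\le\mathfrak R_f^{\rm off}/\mathfrak R_f^{\rm on}\le C\,G_f(\varepsilon).$$
The ratio stays bounded as $\varepsilon\to0$ if and only if $\psi(s)=O(\sqrt s)$ as $s\to0$.

In particular, the forward-KL aggregate has the same Hellinger rate under both protocols.

## 6 Comparison of the Protocols under Reverse KL

### 6.1 Vetoing Divergences

For a vetoing divergence, (3) fails. The target can concentrate on responses that every teacher finds unlikely.

**Theorem 6.1.** Let $f$ be vetoing, $A=2$ and $H\ge4$. There is a class of $2^{H-1}$ policies such that every learner with $T\le2^{H-3}$ rounds, under either protocol, has risk at least $1/4$ on some realizable two-teacher instance. Thus $\mathfrak R_f^{\rm off},\mathfrak R_f^{\rm on}\ge1/4$ whenever $N\ge8T$. For reverse KL, $2^{\Omega(H)}$ rounds remain necessary for small constant risk when all token probabilities lie in $[1/4,3/4]$.

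Some further parameter is therefore needed. The reverse-KL target is
$$\pi^*(y)=\frac1Z\prod_ip_i(y)^{w_i},\qquad Z=\sum_y\prod_ip_i(y)^{w_i}\le1,$$
and the optimal value of (2) is $-\log Z$ (Di et al., 2026). We call $Z$ the *overlap*. Fix a known $\zeta\in(0,1/2]$. Let $\mathfrak R_\zeta$ be the reverse-KL minimax risk over instances with $Z\ge\zeta$ at every context.

### 6.2 Algorithm Design

Under both protocols we run Algorithm 1 with $\eta=1/(8b^2\kappa)$ and the reward
$$r(s)=\min\big\{b,\max\{0,b_0+\log s\}\big\},\qquad b_0=k\log(2T/\zeta),\quad b=b_0+\log T.\tag{7}$$
Off-policy, we take $\kappa=\varepsilon^{1/k-1}/\zeta$.

On-policy, we can no longer follow the frontier of a teacher, since another teacher may veto it. We instead let each candidate propose its own frontier. A candidate pays for the mass that it claims there and is rewarded when a teacher confirms the claim.

Let $L=2k/\zeta$, and let $\tau$ be uniform on $[L,2L]$. Given positive weights $W$ on $\Pi$, define
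$$B_q(y)=\sum_\pi W(\pi)\,\mathbb P_\tau\big(y\text{ starts with an element of }F_\tau(\pi,q)\big).$$
Call $q$ *balanced* if $\langle q',B_q\rangle\le\langle q,B_q\rangle$ for every distribution $q'$. Appendix D shows that a balanced $q$ exists.

> **Algorithm 3 (Balanced Exploration).**
> 1. Set $W_1\equiv1$ and $\beta=1/(36k\Gamma)$.
> 2. For $t=1,\dots,T$:
>    - Roll out a policy $q_t$ that is balanced for $W_t$ at every context. Receive feedback from the teacher $p$, and draw $\tau$.
>    - For each $\pi$, put $F=F_\tau(\pi,q_t)$ and $g_t(\pi)=\sum_{v\in F}\min\{p(v),\zeta\pi(v)\}\,\xi_v-\pi(F)/L$.
>    - Update $W_{t+1}(\pi)=W_t(\pi)(1+\beta g_t(\pi))$.
> 3. **Output** the result of Algorithm 1 on the rollouts of $q_1,\dots,q_T$, with $\kappa=2L$.

### 6.3 Theoretical Guarantees

**Theorem 6.2.** For reverse KL, the following hold.

(a) Off-policy,
$$\min\Big\{1,\frac{\varepsilon^{1/k}}\zeta\Big\}\ \lesssim\ \mathfrak R_\zeta^{\rm off}\ \lesssim\ k^2\log^2\Big(\frac{2T}\zeta\Big)\frac{\varepsilon^{1/k}}\zeta.$$

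(b) On-policy, with $N\ge2/\zeta$ required only for the lower bound,
$$\min\Big\{1,\frac{\varepsilon}{\zeta\log(2/\zeta)}\Big\}\ \lesssim\ \mathfrak R_\zeta^{\rm on}\ \lesssim\ k^3\log^2\Big(\frac{2T}\zeta\Big)\frac\varepsilon\zeta.$$
With sampled-token feedback, the upper bound in (b) holds with an extra factor $AH$.

The proofs are in Appendices D and E. The number of teachers enters the on-policy sample complexity polynomially, while it is the exponent of the off-policy sample complexity.

One might try to close these gaps by scoring rollouts from a frozen initial student, as Zhao et al. (2026) do for a single teacher. In the worst case, this does not help.

**Proposition 6.3.** Let $N\ge12T$. Suppose that each off-policy round also reveals the teacher's full logits along a rollout from a policy fixed before training. Then the lower bounds in Theorems 4.3(b) and 6.2(a) still hold, up to a factor $O(\log T)$.

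## 7 Conclusion

In multi-teacher distillation, the statistical value of on-policy feedback depends on how strongly the objective responds to small teacher probabilities. It is a constant factor for objectives up to Hellinger distance, and a power of the sample size for $\alpha$-divergences beyond it. For reverse KL with overlapping teachers, it replaces an exponential dependence on the number of teachers by a polynomial one.

These results concern sequence-level objectives and sample complexity. Our algorithms enumerate the policy class, and our upper bounds for the two KL targets are in Hellinger distance. For reverse KL, they assume realizability and apply to the final output. The off-policy lower bounds use the fact that a response is scored only by the teacher that generated it.

## Appendix A. Proofs of Proposition 4.1 and Lemma 4.2

**Proof of Proposition 4.1.** The objective is $\sum_y\ell_y(\pi(y))$, where $\ell_y(t)=\sum_iw_ip_i(y)f(t/p_i(y))$. For $t>0$,
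$$\ell_y'(t)=f'(\infty)-\Psi_y(t),\qquad\Psi_y(t)=\sum_iw_i\psi(p_i(y)/t).$$
If $M(y)>0$, then $\Psi_y$ decreases continuously and strictly from $\infty$ to $0$, and we set $t_\lambda(y)=\Psi_y^{-1}(\lambda)$. If $M(y)=0$, then $\Psi_y\equiv0$, and we set $t_\lambda(y)=0$.

For $\lambda>0$, the point $t_\lambda(y)$ uniquely minimizes $\ell_y(t)-(f'(\infty)-\lambda)t$ over $t\ge0$. By continuity, some $\lambda$ gives $\sum_yt_\lambda(y)=1$. The linear terms sum to a constant on the simplex, so $\pi^*=t_\lambda$ is the unique solution of (2).

On the support of $\pi^*$, put $s(y)=M(y)/\pi^*(y)$. Assumption 3.1 gives
$$\psi(s(y))/k\le\lambda\le\psi(s(y)).$$
The mean of $s$ under $\pi^*$ is $\sum_yM(y)\in[1,k]$. Hence $s\ge1$ somewhere and $s\le k$ somewhere, which gives $\psi(1)/k\le\lambda\le\psi(k)$. Substituting these bounds into the display yields $s_-\le s(y)\le s_+$. Off the support, all terms in (3) vanish. ∎

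**Proof of Lemma 4.2.** Put $\lambda_0=\lambda/\psi(2s_+)\in(0,1]$. We first show that, for some $\mu,C_0>0$ and every $y$,
$$(\pi^*-q)(\Phi^q-\lambda_0)\ge2\mu(\sqrt{\pi^*}-\sqrt q)^2,\qquad\sqrt{\pi^*}\,|\Phi^q-\lambda_0|\le C_0|\sqrt{\pi^*}-\sqrt q|.\tag{8}$$
If $\pi^*(y)=0$, then $\Phi^q(y)=0$, and (8) holds whenever $2\mu\le\psi(1)/(k\psi(2s_+))$.

Otherwise, put $z=q(y)/\pi^*(y)$ and $s_i=p_i(y)/\pi^*(y)$. Then $\Phi^q(y)=g(z)$, where $g(z)=\sum_iw_ir(s_i/z)$. This function is nonincreasing, takes values in $[0,1]$, and satisfies $g(1)=\lambda_0$. For $z\in[1/2,2]$, no reward is clipped, and
$$-g'(z)=\frac1{z\,\psi(2s_+)}\sum_{i:\,s_i>0}w_i\,\frac{s_i}z\,\psi'\Big(\frac{s_i}z\Big).$$
The function $s\psi'(s)=s^{-1}f''(1/s)$ is positive and continuous, and it is bounded on $(0,2s_+]$ by Definition 3.2. By (3), some teacher of weight at least $1/k$ has $s_i/z\in[s_-/2,2s_+]$. Thus $c\le-g'\le C$ on $[1/2,2]$.

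By monotonicity and boundedness, for all $z\ge0$ the difference $g(z)-\lambda_0$ has the sign of $1-z$ and satisfies
$$c\min\{|z-1|,\tfrac12\}\le|g(z)-\lambda_0|\le C\min\{|z-1|,\tfrac12\}.$$
Now (8) follows from the inequalities $|z-1|\min\{|z-1|,\frac12\}\ge\frac12(\sqrt z-1)^2$ and $\min\{|z-1|,\frac12\}\le3|\sqrt z-1|$.

Let $D=d^2(q,\pi^*)$ and $D_0=d^2(\pi,\pi^*)$. Pointwise,
$$|\pi-\pi^*|\le(\sqrt\pi-\sqrt{\pi^*})^2+2\sqrt{\pi^*}\,|\sqrt\pi-\sqrt{\pi^*}|.$$
Using (8), $|\Phi^q-\lambda_0|\le1$ and Cauchy–Schwarz, we obtain
$$\langle\pi-q,\Phi^q\rangle=\langle\pi^*-q,\Phi^q-\lambda_0\rangle+\langle\pi-\pi^*,\Phi^q-\lambda_0\rangle\ge2\mu D-D_0-2C_0\sqrt{DD_0}.$$
The lemma follows with $\Lambda=1+C_0^2/\mu$. ∎

## Appendix B. Proof of Theorem 4.3(a)

Write $\mathbb E_t$ for expectation given the history before iteration $t$.

**Lemma B.1.** Let $D(\pi)=d^2(\pi,\pi^\circ)$. Suppose that $\gamma,V>0$ are constants, that $e_t\ge0$ is predictable, and that for every $\pi\in\Pi$ and every $t$,
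$$\mathbb E_tX_t(\pi,\pi^\circ)\ge\gamma D(\pi)-e_t,\qquad\mathbb E_tX_t(\pi,\pi^\circ)^2\le VD(\pi).$$
Then Algorithm 1 with $\eta=\gamma/(2V)$ satisfies
$$\mathbb ED(\hat\pi)\le\frac{8V\varepsilon}{\gamma^2}+\frac4{\gamma T}\sum_t\mathbb Ee_t.$$

*Proof.* For every real $z$, we have $e^{-\mathrm{clip}(z)}\le1-z+z^2$. This is standard for $|z|\le1$. For $z>1$ the right side exceeds $1$, and for $z<-1$ it exceeds $3$. Therefore
$$\mathbb E_te^{-\mathrm{clip}(\eta X_t(\pi,\pi^\circ))}\le\exp\big(-\eta\gamma D(\pi)/2+\eta e_t\big).$$
Put $\mathcal E=\eta\sum_te_t$ and $Y(\pi)=\eta\gamma TD(\pi)/2-\mathcal E-Q(\pi,\pi^\circ)$. Iterating the display gives $\mathbb Ee^{Y(\pi)}\le1$. By Jensen's inequality, $Y=\max_\pi Y(\pi)$ satisfies $\mathbb EY\le\log N$.

Since $Q$ is antisymmetric, $Q(\pi^\circ,\pi)\le Y+\mathcal E$ for all $\pi$. The definition of $\hat\pi$ then gives $Q(\hat\pi,\pi^\circ)\le Y+\mathcal E$. Hence $\eta\gamma TD(\hat\pi)/2\le2(Y+\mathcal E)$, and taking expectations finishes the proof. ∎

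We will also use the inequalities
$$\tfrac12d^2(\pi,\pi')\le\sum_y\frac{(\pi(y)-\pi'(y))^2}{4\bar\pi(y)}\le d^2(\pi,\pi'),\tag{9}$$
which follow from $2\bar\pi\le(\sqrt\pi+\sqrt{\pi'})^2\le4\bar\pi$.

**Proof of Theorem 4.3(a).** Write $G=G_f(\varepsilon)\ge1$. By (1) and (4), we have $r(s)^2\le Gs$ for all $s\ge\varepsilon$. Fix $\pi$, and let $\bar\pi=(\pi+\pi^\circ)/2$ and $D=D(\pi)$.

*Second moment.* With $s=p(y)/\bar\pi(y)$, inequality (9) gives
$$\mathbb EX_t(\pi,\pi^\circ)^2=\mathbb E_{x,i}\sum_y\frac{(\pi^\circ-\pi)^2}{4\bar\pi}\,\frac{r(s)^2}s\,\mathbf 1\{s\ge\varepsilon\}\le GD.$$

*Mean.* The mean of $X_t(\pi,\pi^\circ)$ is $\mathbb E_x\langle\pi^\circ-\bar\pi,\Phi^{\bar\pi}\rangle$ with the terms having $s<\varepsilon$ removed. In absolute value, the removed terms sum to at most
$$r(\varepsilon)\,\mathbb E_x\|\pi^\circ-\pi\|_1/2\le\sqrt{\varepsilon GD}\le\mu D/64+16\varepsilon G/\mu.$$
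Pointwise, $|\sqrt{\bar\pi}-\sqrt{\pi^\circ}|\ge|\sqrt\pi-\sqrt{\pi^\circ}|/4$. The triangle inequality then gives $d^2(\bar\pi,\pi^*)\ge D/32-\mathrm{opt}$. By Lemma 4.2,
$$\mathbb EX_t(\pi,\pi^\circ)\ge\mu D/64-(\mu+\Lambda)\,\mathrm{opt}-16\varepsilon G/\mu.$$
Apply Lemma B.1 with $\gamma=\mu/64$ and $V=G$, and use $d^2(\hat\pi,\pi^*)\le2D(\hat\pi)+2\,\mathrm{opt}$. ∎

## Appendix C. Proofs of Lemma 5.1 and Theorem 5.2(a)

**Proof of Lemma 5.1.** The empty prefix is not in $F$, because $\tau\ge1$. Let $u$ range over the parents of elements of $F$, and put $m(u)=\sum_{v\in F:\,v^-=u}c_v$. By minimality, $q(u)\ge p(u)/\tau>0$. Thus $\mathbb E\xi_v=1$ for every $v\in F$, which gives the mean. No element of $F$ extends another, so
$$\sum_{u'\succeq u}m(u')\le p(u)/\tau\le q(u).$$
With full logits, $S=\sum_u\mathbf 1\{u\preceq y\}m(u)/q(u)$. Two prefixes of $y$ are always comparable, and hence
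$$\mathbb ES^2\le2\sum_u\frac{m(u)}{q(u)}\sum_{u'\succeq u}m(u')\le2\,\mathbb ES.$$
With a probe, at most one $\xi_v$ is nonzero, and $\mathbb ES^2=AH\sum_vc_v^2/q(v^-)\le AH\,\mathbb ES$. ∎

**Proof of Theorem 5.2(a).** We bound the expected increase of $\log\nu_t(\pi^\circ)$ from below. Fix $t$, and write
$$q=q_t,\qquad D=d^2(q,\pi^*),\qquad F_i=F_K(p_i,q),\qquad P=\mathbb E_x\sum_iw_i\,p_i(F_i).$$
Call $v\in F$ *bad* if $\pi^\circ(v)\le2q(v)$. Let $\Theta$ be the sum of $\theta_v$ over $F$, and let $\Theta'$ be the sum over its bad elements. Define
$$U'=r\Big(\frac{p(y)}{q(y)}\Big)\Big(\min\Big\{\frac{\pi^\circ(y)}{q(y)},R\Big\}-1\Big),\qquad U''=\Theta-2\Theta'.$$
Then $U_t(\pi^\circ)\ge\eta U'+U''/4\ge-1/2$ and $U''^2\le\Theta$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,
$$\log(1+U_t(\pi^\circ))\ge\eta U'-2\eta^2U'^2+\Theta/8-\Theta'/2.\tag{10}$$

*The frontier terms.* We have $\Theta=S/(2\Gamma+S)$. By Cauchy–Schwarz and Lemma 5.1,
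$$(\mathbb E_tS)^2\le\mathbb E_t\Theta\cdot\mathbb E_t[S(2\Gamma+S)]\le\mathbb E_t\Theta\cdot4\Gamma\,\mathbb E_tS.$$
Since $\mathbb E_tS=P/K$, this gives $\mathbb E_t\Theta\ge P/(4\Gamma K)$.

Now fix the context and teacher. Summing (3) over continuations shows that each $v\in F$ has $\pi^*(v)\ge p(v)/s_+>8q(v)$. So the set $F'$ of bad elements satisfies $\pi^\circ(F')\le\pi^*(F')/4$. By data processing, the squared distance between $\pi^\circ$ and $\pi^*$ at this context is at least
$$\big(\sqrt{\pi^*(F')}-\sqrt{\pi^\circ(F')}\big)^2\ge\pi^*(F')/4\ge p(F')/(4s_+).$$
Since $\theta_v\le c_v\xi_v/(2\Gamma)$, it follows that $\mathbb E_t\Theta'\le\mathrm{opt}/(4\Gamma)$.

*The reward terms.* The policy $\pi^\circ$ vanishes wherever $q$ does, and $0\le\Phi^q\le1$. Therefore
$$\mathbb E_tU'\ge\mathbb E_x\big[\langle\pi^\circ-q,\Phi^q\rangle-\pi^\circ(\pi^\circ>Rq)\big].$$
Consider a response with $\pi^\circ(y)>Rq(y)$. There are two cases.

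- If $\pi^\circ(y)\ge4\pi^*(y)$, then $\pi^\circ(y)\le4(\sqrt{\pi^\circ(y)}-\sqrt{\pi^*(y)})^2$.
- Otherwise, (3) gives an active teacher with $p_i(y)\ge s_-\pi^\circ(y)/4>Kq(y)$. Then $y$ starts with an element of $F_i$, and $\pi^\circ(y)\le4kw_ip_i(y)/s_-$.

Summing over responses and applying Lemma 4.2, we get
$$\mathbb E_tU'\ge\mu D-(\Lambda+4)\,\mathrm{opt}-4kP/s_-.$$
Also, $(\min\{z,R\}-1)^2\le4R(\sqrt z-1)^2$. Hence $\mathbb E_tU'^2\le4R\,d^2(\pi^\circ,q)\le8R(D+\mathrm{opt})$.

*Combining the terms.* Substituting these bounds into (10) gives
$$\mathbb E_t\log(1+U_t(\pi^\circ))\ge\eta(\mu-16\eta R)D+\Big(\frac1{32\Gamma K}-\frac{4\eta k}{s_-}\Big)P-\frac C\Gamma\,\mathrm{opt}.$$
By the choice of $\eta$, the coefficient of $D$ is at least $\eta\mu/2$, and the coefficient of $P$ is nonnegative. Finally,
$$\sum_t\log(1+U_t(\pi^\circ))=\log\frac{\nu_{T+1}(\pi^\circ)}{\nu_1(\pi^\circ)}\le\log N.$$
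Taking expectations proves the cumulative bound. The bound for $\hat\pi$ follows from the convexity of $d^2$. ∎

## Appendix D. Proof of the Upper Bounds in Theorem 6.2

In this appendix, $\pi^\circ=\pi^*$ and $\Phi$ is formed from the reward (7). By Hölder's inequality, every set $E$ of responses satisfies
$$\zeta\,\pi^*(E)\le\sum_{y\in E}\prod_ip_i(y)^{w_i}\le\prod_ip_i(E)^{w_i}.\tag{11}$$

### D.1 Reduction to Coverage

**Lemma D.1.** Let $q_t$ be the rollout distribution in round $t$, and put $u_t=\mathbb E_t\,\pi^*(\pi^*>\kappa q_t)$. For $\kappa\ge1$, Algorithm 1 satisfies
$$\mathbb E\,d^2(\hat\pi,\pi^*)\lesssim b^2\kappa\varepsilon+\frac bT\sum_t\mathbb Eu_t.$$

*Proof.* Fix $\pi$ and a context. Put $\bar\pi=(\pi+\pi^*)/2$, $\Phi=\Phi^{\bar\pi}$ and $\lambda=b_0+\log Z\in[0,b]$. For a response with $\bar\pi(y)>0$, put $z=\pi^*(y)/\bar\pi(y)\in[0,2]$. The unclipped rewards have average
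$$\sum_iw_i\Big(b_0+\log\frac{p_i(y)}{\bar\pi(y)}\Big)=\lambda+\log z.$$
We distinguish three cases.

- *$z<1$.* If some active teacher gives reward zero, then $\Phi\le(1-1/k)b\le b_0+\log(\zeta/2)\le\lambda-\log2$. Otherwise no reward is clipped from below, and $\Phi\le\lambda+\log z$. Either way, $\Phi-\lambda\le(z-1)/2$.
- *$z\ge1$ and $M(y)\le T\bar\pi(y)$.* No reward is clipped from above, so $\Phi-\lambda\ge\log z\ge(z-1)/2$.
- *$z\ge1$ and $M(y)>T\bar\pi(y)$.* These responses have total $\bar\pi$-mass at most $k/T$. On them, $(z-1)(\Phi-\lambda)\ge-b\ge(z-1)^2/2-2b$.

Summing with weights $\bar\pi(y)$ and using (9), we obtain
$$\langle\pi^*-\bar\pi,\Phi\rangle=\sum_y\bar\pi\,(z-1)(\Phi-\lambda)\ge\tfrac14d^2(\pi,\pi^*)-2bk/T.$$
The indicator in (5) removes the terms $(\pi^*-\bar\pi)\,r(p/\bar\pi)$ with $\bar\pi>\kappa q_t$. Such a term is positive only if $\pi^*>\bar\pi>\kappa q_t$, and it is then at most $b\pi^*$. Averaging over the context and teacher gives
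$$\mathbb E_tX_t(\pi,\pi^*)\ge\tfrac14d^2(\pi,\pi^*)-2bk/T-bu_t.$$
By (9), we also have $\mathbb E_tX_t(\pi,\pi^*)^2\le b^2\kappa\,d^2(\pi,\pi^*)$. Apply Lemma B.1 with $\gamma=1/4$ and $V=b^2\kappa$, and use $k\le b$ and $1/T\le2\varepsilon$. ∎

### D.2 Off-policy Coverage

Here $q_t=p_{i_t}$. For an active teacher $i$, let $E=\{\pi^*>\kappa p_i\}$. By (11),
$$\zeta\pi^*(E)\le p_i(E)^{1/k}\le(\pi^*(E)/\kappa)^{1/k}.$$
With $\kappa=\varepsilon^{1/k-1}/\zeta$, this rearranges to $\pi^*(E)\le\varepsilon^{1/k}/\zeta=\kappa\varepsilon$. Lemma D.1 and $b\le2k\log(2T/\zeta)$ give the upper bound in Theorem 6.2(a). ∎

### D.3 On-policy Coverage

*A balanced distribution exists.* The probability in the definition of $B_q(y)$ equals $\max_{v\preceq y}\mathbb P_\tau(\tau q(v)<\pi(v))$. Each term is continuous in $q$. It is identically zero if $\pi(v)=0$. Otherwise it is the projection of $\pi(v)/(Lq(v))-1$ onto $[0,1]$, which equals $1$ near $q(v)=0$.

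By Brouwer's theorem, the map that sends $q$ to the Euclidean projection of $q+B_q$ onto the simplex has a fixed point. The optimality condition for this projection states that the fixed point is balanced.

*The total weight is a supermartingale.* For $F=F_\tau(\pi,q_t)$, we have $\pi(F)\ge Lq_t(F)$. So the mean of $g_t(\pi)$, given the context, teacher and $\tau$, is at most $p(F)-q_t(F)$. Hence
$$\sum_\pi W_t(\pi)\,\mathbb E_tg_t(\pi)\le\mathbb E_t\langle p-q_t,B_{q_t}\rangle\le0.$$
The weights stay positive because $\beta g_t\ge-1/2$. Thus $\mathbb EW_{T+1}(\pi^*)\le N$, and by Jensen's inequality,
$$\mathbb E\log W_{T+1}(\pi^*)\le\log N.\tag{12}$$

*The target gains weight when it is uncovered.* Let $F=F_\tau(\pi^*,q_t)$ and $P_t=\mathbb E_t\pi^*(F)$. Write $g_t(\pi^*)=S-\pi^*(F)/L$ and $\bar S=\mathbb E_tS$. By (11), every prefix $v$ has an active teacher with $p_i(v)\ge\zeta\pi^*(v)$. Therefore
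$$\bar S\ge\zeta P_t/k=2P_t/L,\qquad\mathbb E_tg_t(\pi^*)\ge\bar S/2.$$
Since $\zeta\tau\le4k$, Lemma 5.1 applies to $S/(4k)$ and gives $\mathbb E_tS^2\le8k\Gamma\bar S$. It follows that $\mathbb E_tg_t(\pi^*)^2\le8k\Gamma\bar S+P_t/L\le9k\Gamma\bar S$. Consequently,
$$\mathbb E_t\log(1+\beta g_t(\pi^*))\ge\beta\bar S/2-9\beta^2k\Gamma\bar S=\beta\bar S/4\ge\beta P_t/(2L).$$
Together with (12), this gives $\sum_t\mathbb EP_t\le144k^2\Gamma(\log N)/\zeta$.

Every response with $\pi^*(y)>2Lq_t(y)$ starts with an element of $F$, so $u_t\le P_t$. Lemma D.1 with $\kappa=2L$ now yields
$$\mathbb E\,d^2(\hat\pi,\pi^*)\lesssim(b^2k+bk^2\Gamma)\,\varepsilon/\zeta.$$
This proves the upper bounds in Theorem 6.2(b). ∎

## Appendix E. Proofs of the Lower Bounds

A *block* specifies equally weighted teachers at one context, as a function of parameters $(j,\sigma)\in\{1,\dots,J\}\times\{0,1\}$. Its *gap* $\Delta$ is the minimum over $j$ of the squared distance between the targets for $\sigma=0$ and $\sigma=1$. Unspecified token conditionals are uniform.

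A round is *revealing* if its rollout passes through a prefix at which the drawn teacher's conditional depends on $\sigma$. A block has *leakage* at most $\chi$ under a protocol if the following holds for every learner. When the block is placed at a context of probability $\varrho$, with $j$ uniform, a revealing round occurs there with probability at most $T\varrho\chi$.

**Lemma E.1.** Let $N\ge2J$ and $n=\lfloor\log N/\log(2J)\rfloor$. A block with gap $\Delta$ and leakage at most $\chi$ forces minimax risk at least
$$\frac\Delta8\min\Big\{1,\frac n{2T\chi}\Big\}\ \ge\ \frac\Delta8\min\Big\{1,\frac\varepsilon{4\chi\log(2J)}\Big\},$$
even if teacher indices are revealed.

*Proof.* Place copies of the block, with independent uniform parameters, at $n$ contexts of probability $\varrho=\min\{1/n,1/(2T\chi)\}$ each. Put the remaining probability on one context where all teachers equal a fixed policy. All teachers share this context distribution. Let $\Pi$ consist of the possible targets, of which there are at most $(2J)^n\le N$.

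Fix one of the $n$ contexts. Couple the two runs that differ only in its bit $\sigma$, so that they agree until a revealing round occurs there. With probability at least $1/2$, none occurs and both runs return the same policy. The two errors at this context then sum to at least $\Delta/2$. So this context contributes at least $\varrho\Delta/8$ to the average risk. Summing over the $n$ contexts gives the claim. ∎

All the blocks below use the tokens $\{0,1\}$.

**Proof of Theorem 5.2(b).** Let all teachers emit the token $\sigma$. This block has $J=1$, $\Delta=2$ and leakage at most $1$. Apply Lemma E.1. ∎

**Proof of Theorem 4.3(b).** Fix $\chi\in[\varepsilon,1]$, take $J=1$, and use two teachers with
$$p_1(10)=p_1(11)=\tfrac12,\qquad p_2(00)=1-\chi,\quad p_2(1\sigma)=\chi.$$
Only the conditional of teacher 2 after the token $1$ depends on $\sigma$. The off-policy leakage is therefore at most $\chi$.

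Let $z^2$ be the target's probability of $1\sigma$, and let $z'^2$ be its probability of the other response that starts with $1$. By (3), both $z$ and $z'$ lie in $[(2s_+)^{-1/2},1]$. Proposition 4.1 gives
$$\psi\Big(\frac1{2z'^2}\Big)-\psi\Big(\frac1{2z^2}\Big)=\psi\Big(\frac\chi{z^2}\Big)\ge\psi(\chi).$$
The map $z\mapsto\psi(1/(2z^2))$ is Lipschitz on that interval, so $|z-z'|\ge c\,\psi(\chi)$. Changing $\sigma$ exchanges the two probabilities, and hence $\Delta=2(z-z')^2\ge c\,\psi(\chi)^2$. Lemma E.1 gives risk at least $c\,\varepsilon\,\psi(\chi)^2/\chi$. Maximize over $\chi$. ∎

**Proof of the lower bound in Theorem 6.2(a).** Take $J=1$, $\chi=\varepsilon/2$ and $k$ teachers, each of which gives probability $\zeta$ to $00$. Teacher 1 gives $\chi$ to $1\sigma$ and its remaining mass to $01$. Each other teacher gives $(1-\zeta)/2$ to both $10$ and $11$.

The geometric mean equals $\zeta$ at $00$. At $1\sigma$ it equals
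$$g=\chi^{1/k}\big((1-\zeta)/2\big)^{1-1/k}\ge\varepsilon^{1/k}/4,$$
and it vanishes elsewhere. Thus $Z\ge\zeta$ and $\Delta=2g/(\zeta+g)\ge\min\{1,g/\zeta\}$. The off-policy leakage is at most $\chi$, so Lemma E.1 gives the claim. ∎

**Proofs of Theorem 6.1 and the lower bound in Theorem 6.2(b).** Take $J=2^\ell$ and $H=\ell+2$, and identify $j$ with a string of $\ell$ tokens. Both teachers generate their first $\ell$ tokens uniformly. After $j$, both emit $1\sigma$. After any other string, one emits $00$ and the other emits $01$.

The only response supported by both teachers is $j1\sigma$. For every vetoing divergence, the target is therefore the point mass at this response, and $\Delta=2$. The overlap is $1/J$.

To bound the leakage, consider a null run in which the teachers at this context treat $j$ like any other string. The true run can be coupled to agree with it until a rollout at this context starts with $j$. The null run is independent of $j$ and visits the context $T\varrho$ times in expectation. So that event has probability at most $T\varrho/J$, and the leakage is at most $1/J$ under either protocol.

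With $N=2J$ and $T\le J/2$, Lemma E.1 gives risk at least $1/4$. For general $N\ge8T$, choose the power of two $J$ in $[2T,4T)$. For Theorem 6.2(b), choose it in $(1/(2\zeta),1/\zeta]$ instead.

For the last claim of Theorem 6.1, replace the final two tokens by $5(\ell+1)$ independent Bernoulli tokens. After $j$, both teachers use mean $1/4+\sigma/2$. After any other string, they use means $1/4$ and $3/4$. The Hellinger affinity of these two product laws is
$$a=(\sqrt3/2)^{5(\ell+1)}\le1/(2J).$$
The target gives the prefix $j$ probability $1/(1+(J-1)a)\ge2/3$. Hence $\Delta\ge\frac23(2-2a)\ge2/3$, and the leakage bound is unchanged. The risk is thus at least $1/12$ for $T\le2^{\ell-1}$, where $H=6\ell+5$ and $N=2^{\ell+1}$. ∎

**Proof of Proposition 6.3.** Choose $J=2^\ell\in[3T,6T)$. Modify either off-policy block so that all teachers first emit the $\ell$-token string $j$ deterministically. The gap and the overlap do not change.

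A policy fixed before training emits a uniformly random $j$ with probability $1/J$. Both blocks have $\chi\ge\varepsilon/2\ge1/(3T)\ge1/J$, so the leakage with the additional rollouts is at most $2\chi$. Since $2J\le12T\le N$, Lemma E.1 applies and loses a factor $O(\log T)$. ∎
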